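# Margin-Adaptive Dynamic Regret in Nonstationary Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For nonstationary MDPs with general function approximation, LSVI-Nonstationary [1] has dynamic regret of order $\Delta^{1/4}K^{3/4}$ over $K$ episodes with total variation $\Delta$, and it must be told the local variation. The best known rate for tabular and linear MDPs is $\Delta^{1/3}K^{2/3}$, which is optimal in the worst case. We propose LSVI-Cascade, which receives no information about the variation. Its regret is governed, at each accuracy scale, by the number of changes and by how often the optimal policies meet a near tie between actions. The bound is always $\widetilde O(\Delta^{1/3}K^{2/3}+\sqrt K)$. Under a margin condition with unknown exponent $\alpha\in[0,1]$, the leading term improves to $\Delta^{(1+\alpha)/(3+\alpha)}K^{2/(3+\alpha)}$, and it is $\sqrt{\Delta K}$ for all $\alpha\ge1$. A lower bound shows that these exponents are optimal for every $\alpha$.**

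## I. Introduction

In episodic reinforcement learning (RL), an agent plays $K$ episodes of length $H$ in an unknown Markov decision process (MDP). When rewards and transitions change between episodes, performance is measured by dynamic regret, which compares the agent with the optimal policy of each episode. Large state spaces also force the agent to represent values through a function class.

Feng et al. [1], [2] began the study of dynamic regret under general function approximation. Their algorithm LSVI-Nonstationary [1] restarts least-squares value iteration (LSVI) periodically and adds a known local variation budget to its bonus. With the best restart period, its bound has order $\Delta^{1/4}K^{3/4}+\sqrt K$. For tabular and linear MDPs, MASTER [3] attains $\Delta^{1/3}K^{2/3}+\sqrt K$ without knowing $\Delta$, which matches the lower bound of [4].

In that lower bound, the best two actions are almost tied in every round. A drifting environment may well pass through near ties when its optimal action changes, but it need not stay in them. We show that one algorithm can exploit this, with general function approximation and no knowledge of the drift or the gaps.

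Our main result (Theorem 1) needs only completeness, bounded eluder dimension and a cover of the function class. Suppressing the horizon, the complexity of the class and logarithms, it bounds the dynamic regret by
$$\sqrt K+\max_{\epsilon}\ \min\Big\{\epsilon N(\epsilon),\ \sqrt{N(\epsilon)S(\epsilon)}\Big\}.$$
Here $S(\epsilon)$ counts changes of size $\epsilon$, and $N(\epsilon)$ is the expected number of episodes in which the *optimal* policy meets a gap of at most $\epsilon$. Near ties at other states do not enter. For $1\le\Delta\le K$ the resulting rates are as follows.

| Algorithm | Setting | Needs the variation | Regret bound |
|---|---|---|---|
| [1], [2] | general classes | yes | $\Delta^{1/4}K^{3/4}$ |
| MASTER [3] | tabular, linear | no | $\Delta^{1/3}K^{2/3}$ |
| LSVI-Cascade | general classes | no | $\Delta^{1/3}K^{2/3}$ |
| same algorithm | margin $\alpha\le1$ | no | $\Delta^{\frac{1+\alpha}{3+\alpha}}K^{\frac2{3+\alpha}}$ |
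| same algorithm | margin $\alpha\ge1$ | no | $\sqrt{\Delta K}$ |

The main technical device is a separate restart mechanism for each accuracy level. Each level measures time only by the episodes in which it is consulted. A randomly started copy checks its answers, and the outcome takes effect only at the end of a window. The queries being checked are therefore independent of the check, even though the agent's own actions generate them.

### A. Related Work

**Dynamic Regret of Nonstationary MDPs:** The exponent $2/3$ was obtained for tabular MDPs in [5], and without prior knowledge in [3]. Recent papers treat weighted estimation in parametric bandits and MDPs [6], misspecification reductions for linear bandits [7], and change detection in piecewise stationary tabular and linear MDPs [8].

**Gaps and Margins:** Gap-dependent dynamic regret has been studied for multi-armed bandits with a known per-round drift limit [9], [10], and for environments with a safe arm [11]. Margin conditions come from classification [12], and give fast rates in stationary contextual bandits [13] and offline RL [14]. Requiring a margin only along the comparator's trajectories is an idea from imitation learning [15]. We know of no published margin-adaptive dynamic regret bound for MDPs with function approximation.

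**Techniques:** We use the eluder argument of [16], [17] and chained confidence sets as in GOLF [18]. Elimination through accuracy levels follows SupLinRel [19], and learners that either answer or ask for data follow the KWIK model [20]. Randomly timed checks at several scales appear in [21] and [3], and the comparison of optimistic values with realized returns is from [3]. The lower bound adapts the constructions of [4], [22].

**Notation:** We write $[n]=\{1,\dots,n\}$, $z=(x,a)$, $V_g(x)=\max_a g(x,a)$ and $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. The letters $c,C$ denote positive absolute constants. The symbol $\widetilde O$ hides powers of $\ell=\log(4HK/\delta)$, where $\delta\in(0,1)$ is the failure probability.

## II. Preliminaries

### A. Nonstationary MDPs

The state space $\mathcal S$ is arbitrary, the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and each of the $K\ge2$ episodes starts at $x_1$. Episode $k$ has kernels $P_h^k$ and mean rewards $r_h^k$, all fixed before the interaction. Realized rewards lie in $[0,1]$.

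Let $Q_h^{*,k}$ and $V_h^{*,k}$ be the optimal value functions of episode $k$, and put $\mathrm{gap}_h^k(x,a)=V_h^{*,k}(x)-Q_h^{*,k}(x,a)$. The agent's policy $\pi^k$ may use the history within the episode. If its value in episode $k$ is $V_1^{\pi^k,k}(x_1)$, then
$$\text{D-Regret}(K)=\sum_{k=1}^K\big(V_1^{*,k}-V_1^{\pi^k,k}\big)(x_1).$$

### B. Function Approximation

The agent is given classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H-h+1]$, with $\mathcal F_{H+1}=\{0\}$. Let $\mathcal T_h^kg=r_h^k+P_h^kV_g$. As usual, we take least-squares minimizers to exist and suprema over the classes to be measurable.

**Assumption 1** (Completeness)**.** *For every $k$, $h$ and $g\in\mathcal F_{h+1}$, the function $\mathcal T_h^kg$ belongs to $\mathcal F_h$.*

Realizability follows by backward induction.

### C. Complexity Measures

**Definition 1** (Eluder dimension [16])**.** *A point $z$ is $\epsilon$-independent of a sequence $\mathcal Z$ if some $f,f'\in\mathcal F_h$ satisfy $\|f-f'\|_{\mathcal Z}\le\epsilon<|f(z)-f'(z)|$. The dimension $\dim_E(\mathcal F_h,\epsilon)$ is the greatest length of a sequence in which, for a common $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of the earlier ones.*

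Let $d\ge1$ be a known upper bound on $\max_h\dim_E(\mathcal F_h,1/K)$. The distance between two episodes and the total variation are
$$\rho(k,k')=\max_h\sup_z\Big\{|r_h^k-r_h^{k'}|(z)+H\|(P_h^k-P_h^{k'})(\cdot|z)\|_1\Big\},\qquad \Delta=\sum_{k<K}\rho(k,k+1).$$

**Definition 2** (Change count)**.** *$S(\zeta)$ is the least number of cuts that divide $[K]$ into intervals of $\rho$-diameter at most $\zeta$.*

Cutting whenever the accumulated variation exceeds $\zeta$ shows that $S(\zeta)\le\Delta/\zeta$.

**Definition 3** (Near-tie count)**.** *Let $\gamma_h^k(x)$ be the difference between the two largest entries of $Q_h^{*,k}(x,\cdot)$. Let $\mathbb P^{*,k}$ be the trajectory law of an optimal policy in episode $k$. Define*
$$N(\epsilon)=\sum_{k=1}^K\mathbb P^{*,k}\Big(\min_h\gamma_h^k(x_h)\le\epsilon\Big).$$

Exact ties count as near ties. The optimal action is unique until the first near tie, so $N(\epsilon)$ does not depend on which optimal policy is used.

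## III. UCB-type Algorithm

We need a cover of the function class. The cover of $\mathcal S\times\mathcal A$ assumed in [1] is not needed.

**Assumption 2.** *Each $\mathcal F_h$ has a sup-norm $1/K$-cover, contained in $\mathcal F_h$, of size at most $\mathcal N_{\mathcal F}$.*

Take sufficiently large absolute constants $c_1,c_2$, let $c_3=\sqrt{2c_1c_2}$, and set
$$\iota=\ell+\log\mathcal N_{\mathcal F},\qquad\beta=c_1H^2\iota,\qquad D=c_2H^2d\beta,\qquad J=\lceil\log_2K\rceil,$$
$$\epsilon_j=2^{-j}H,\qquad B_j=\lceil D/\epsilon_j^2\rceil,\qquad\zeta_j=\frac{\epsilon_j}{c_3H\sqrt d}.$$
These choices give
$$D\le\epsilon_j^2B_j\le2D,\qquad B_j\zeta_j^2\le H^2\iota.\tag{1}$$

### A. Algorithm LSVI-Cascade

The algorithm is built from *learners*. A learner of level $j\in[J]$ estimates optimal values to accuracy $\epsilon_j$ from its own dataset, which starts empty.

**Least-squares value iteration.** Let $(z_t,r_t,x_t')$ be a learner's transitions at step $h$, and let $\mathcal Z_h=(z_t)_t$. For $g\in\mathcal F_{h+1}$, let $\hat f_{h,g}$ minimize $\sum_t(f(z_t)-r_t-V_g(x_t'))^2$ over $\mathcal F_h$. Starting from $\mathcal C_{H+1}=\{0\}$, define
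$$\mathcal C_h=\big\{f\in\mathcal F_h:\ \|f-\hat f_{h,g}\|_{\mathcal Z_h}^2\le\beta\text{ for some }g\in\mathcal C_{h+1}\big\}.$$
The pointwise confidence bounds and their width are
$$\overline Q_h=\sup_{f\in\mathcal C_h}f,\qquad\underline Q_h=\inf_{f\in\mathcal C_h}f,\qquad\omega_h=\overline Q_h-\underline Q_h.\tag{2}$$

**Queries and probes.** A query $(h,x,U,\lambda)$ consists of a step, a state, a set of actions and a *floor* $\lambda$. A level-$j$ learner responds in one of two ways.

- If it has not failed, and some $a\in U$ has $\overline Q_h(x,a)>\lambda$ and $\omega_h(x,a)>\epsilon_j$, it *probes*. That is, it plays such an $a$ and then acts greedily with respect to its $\overline Q$ until the episode ends.
- Otherwise it *answers* $q(a)=\max\{\overline Q_h(x,a),\lambda\}$ for $a\in U$.

All choices among actions use a fixed order. If a probe is *recorded*, its transitions join the learner's dataset at the end of the episode. For the $t$-th recorded probe, let $\bar q_t$ be the value of $\overline Q$ at its first state-action pair when it began, and let $G_t$ be the reward it collected. After its $n$-th recorded probe, the learner permanently *fails* if
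$$n=B_j\qquad\text{or}\qquad\sum_{t\le n}(\bar q_t-G_t)>\sqrt{Dn}.\tag{3}$$

**Restart mechanism.** Each level has one learner in charge, called its *incumbent*. Certain episodes, specified in Algorithm 1, are *ticks* of the level, and the ticks are grouped into windows. Window $w$ of level $j$ lasts for
$$m_w=B_j\Big\lceil\frac{w}{1+\phi_w}\Big\rceil\tag{4}$$
ticks, where $\phi_w$ is the number of earlier *flagged* windows of that level. When the window opens, an index $u_w$ is drawn uniformly from $[m_w]$. A new level-$j$ learner, the *auditor*, is active from tick $u_w$ to the end of the window.

---

**Algorithm 1** LSVI-Cascade

For each $j\in[J]$, create an incumbent and open the first window. For $k=1,\dots,K$:

1. Draw a type $I_k$ uniformly from $\{0,\dots,J\}$.
2. At each step $h$, until a probe takes over, set $U_0=\mathcal A$ and $\lambda_0=0$. For $j=1,2,\dots$:
   - (a) Send $(h,x_h,U_{j-1},\lambda_{j-1})$ to incumbent $j$. If it probes, run the probe, record it if and only if $I_k=0$, and go to 3. Otherwise let $q_j$ be its answer.
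   - (b) If $I_k=j$, count this episode (once) as a tick of level $j$, and send the same query to the level-$j$ auditor if it is active. If the auditor probes, run and record the probe and go to 3. If it answers $q'$ with $\|q'-q_j\|_\infty>\epsilon_j$, flag the window.
   - (c) Set $v_j=\max_{a\in U_{j-1}}q_j(a)$ and
   $$U_j=\{a\in U_{j-1}:q_j(a)\ge v_j-4\epsilon_j\},\qquad\lambda_j=\max\{\lambda_{j-1},v_j-6\epsilon_j\}.$$
   If $|U_j|=1$ or $j=J$, play the first action of $U_j$ and move to the next step.
3. Flag the current window of any level whose incumbent or auditor has failed.
4. If a window has received its last tick, discard its auditor, replace the incumbent by a new learner if the window is flagged, and open the next window.

---

While the answers are accurate, fine levels are consulted only at near ties, so their clocks run slowly when near ties are rare. The floor and the test (3) limit the cost of probes even when a learner's data are out of date.

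### B. Theoretical Guarantees

Write $N_j=N(16\epsilon_j)$ and $S_j=S(\zeta_j)$. The algorithm knows neither quantity. The proofs are in the appendices.

**Theorem 1** (Dynamic regret of LSVI-Cascade)**.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\text{D-Regret}(K)\le C\ell^5\big(\sqrt{DK}+H\Psi\big),\qquad\Psi=\max_{j\in[J]}\min\Big\{\epsilon_jN_j,\ \sqrt{DN_jS_j}\Big\},$$
*where $D=c_1c_2H^4d\iota$.*

We say that the environment has *margin* $(\alpha,\kappa)$ if $N(\epsilon)\le\kappa K\epsilon^\alpha$ for all $\epsilon>0$. Every environment has margin $(0,1)$. The condition is an average over episodes, so it allows gaps to pass through zero. For example, it holds with $\alpha=1$ if, for each $h$, the law of $\gamma_h^k(x_h)$ under $\mathbb P^{*,k}$ with $k$ uniform has density at most $\kappa/H$.

**Corollary 1.** *If the environment has margin $(\alpha,\kappa)$ with $\alpha\in[0,1]$, the bound of Theorem 1 is*
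$$\widetilde O\Big(H^2\sqrt{d\iota K}+H(\kappa K)^{\frac2{3+\alpha}}\big(H^5d^{3/2}\iota\Delta\big)^{\frac{1+\alpha}{3+\alpha}}\Big).$$
*In particular, the second term can be taken to be*

- *$H^{8/3}d^{1/2}\iota^{1/3}\Delta^{1/3}K^{2/3}$ in every environment;*
- *$H^{7/2}d^{3/4}\sqrt{\kappa^{1/\alpha}\iota\Delta K}$ under margin $(\alpha,\kappa)$ with $\alpha\ge1$.*

The next result shows that a term of the form appearing in $\Psi$ is necessary at every scale.

**Theorem 2** (Lower bound)**.** *Let $A\ge1$ and $s\in[K]$ be integers, let $\epsilon\in(0,1/4]$, and let $p\in(0,1]$. There is a family of nonstationary MDPs with $H=2$, sharing a complete class with $d\le3(A+1)$ and $\mathcal N_{\mathcal F}\le A+1$, such that:*

- *each member changes at most $2s$ times, and any two of its episodes are within distance $2\epsilon$;*
- *each member has $N(u)=0$ for $u<\epsilon$, and $N(u)=pK$ for $\epsilon\le u<1$;*
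- *every algorithm, even one that knows the family, has on some member*
$$\mathbb E\,\text{D-Regret}(K)\ge c\min\big\{\epsilon pK,\ \sqrt{ApKs}\big\}.$$

**Corollary 2.** *Fix $\alpha\ge0$ and put $\bar\alpha=\min\{\alpha,1\}$. Let $1\le\bar\Delta\le K$. Over MDPs with $H=2$, three states, two actions, margin $(\alpha,1)$ and $\Delta\le\bar\Delta$, the minimax expected dynamic regret is*
$$K^{\frac2{3+\bar\alpha}}\,\bar\Delta^{\frac{1+\bar\alpha}{3+\bar\alpha}},$$
*up to logarithms and constants depending on $\alpha$. Hence the exponents of $K$ and $\Delta$ in Corollary 1 are optimal.*

**Comparison with LSVI-Nonstationary:** Let $L=L_r+HL_P$ be the per-episode drift in the notation of [1], so that $\Delta\le KL$. For linear MDPs of dimension $\tilde d$, Corollary 1 of [1] with $T=KH$ reads
$$\widetilde O\big(H^2\tilde d^{3/2}\sqrt K+H^{7/4}\tilde d^{5/4}KL^{1/4}\big).$$
Here $d$ and $\iota$ are of order $\tilde d$ up to logarithms. Without any margin, our bound is
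$$\widetilde O\big(H^2\tilde d\sqrt K+H^{8/3}\tilde d^{5/6}KL^{1/3}\big).$$
With a margin, the power of $L$ rises to $(1+\bar\alpha)/(3+\bar\alpha)$. For every $\alpha>0$ this exceeds the power $1/3$ guaranteed by MASTER.

There are two costs. First, our drift term has a higher power of $H$: without a margin, it is smaller than that of [1] when $L\le\tilde d^5H^{-11}$. Second, we do not claim that (2) can be computed efficiently for general classes. Remark 1 in Appendix A shows that ordinary bonus-based LSVI can replace (2) under the stronger closure condition of [17], given a stable bonus routine.

## IV. Conclusion

We bounded dynamic regret under general function approximation by the number of changes and the number of near ties at each scale. A single algorithm, with no knowledge of either, attains the optimal exponents of $K$ and $\Delta$ for every margin exponent. The optimal dependence on $H$ and $d$ under a variation budget remains open, as does a bound that does not charge for exact ties.

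## Appendix A. Analysis of One Learner

Each concentration inequality in Appendices A and B is applied with failure probability $e^{-C\ell}$, or $e^{-C\iota}$ when the union bound includes the covers. A learner is identified by its level, role and first episode, so all other unions have polynomial size in $H$ and $K$. We work on the event, of probability at least $1-\delta$, that all these inequalities hold.

A level-$j$ learner is *fresh* in episode $k$ if the interval from its first episode to $k$ has $\rho$-diameter at most $\zeta_j$.

**Lemma 1.** *Suppose a level-$j$ learner is fresh in episode $k$. Then it has not failed by the end of that episode, and so it has fewer than $B_j$ recorded probes. Any answer it would give in episode $k$ satisfies*
$$0\le q(a)-\max\{Q_h^{*,k}(x,a),\lambda\}\le\epsilon_j\qquad(a\in U).$$

*Proof.* **Step 1: regression.** Let transition $t$ at step $h$ come from episode $k_t$, and put $\xi_t=r_t+V_g(x_t')-\mathcal T_h^{k_t}g(z_t)$. Whether a transition is recorded is decided before its outcome is seen. Thus, for fixed $g$, the $\xi_t$ are martingale differences bounded by $H$.

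Hoeffding's lemma and Ville's inequality give, at all times and for all $f,f',g$ in the covers,
$$\sum_t\xi_t(f-f')(z_t)\le\tfrac18\|f-f'\|_{\mathcal Z_h}^2+CH^2\iota.\tag{5}$$
Rounding to the covers changes each of at most $K$ summands by $O(H/K)$. So (5) holds for all $f,f'\in\mathcal F_h$ and $g\in\mathcal F_{h+1}$.

By completeness, $\mathcal T_h^kg$ is feasible in the regression. By freshness, $|\mathcal T_h^{k_t}g-\mathcal T_h^kg|\le\zeta_j$, and there are at most $B_j$ samples. Let $e=\|\hat f_{h,g}-\mathcal T_h^kg\|_{\mathcal Z_h}$. Optimality of $\hat f_{h,g}$, inequality (5) and Cauchy–Schwarz give
$$e^2\le\tfrac14e^2+CH^2\iota+2\zeta_j\sqrt{B_j}\,e\le\tfrac12e^2+CH^2\iota+4B_j\zeta_j^2.$$
By (1), $e^2\le\beta$ when $c_1$ is large.

**Step 2: confidence bounds.** Step 1 and backward induction show that $Q_h^{*,k}\in\mathcal C_h$. Hence
$$\underline Q_h\le Q_h^{*,k}\le\overline Q_h.\tag{6}$$
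Define
$$b_h(z)=\sup\big\{|f-f'|(z):\ f,f'\in\mathcal F_h,\ \|f-f'\|_{\mathcal Z_h}^2\le4\beta\big\}.$$
Every $f\in\mathcal C_h$ satisfies $|f-\mathcal T_h^kg|\le b_h$ for some $g\in\mathcal C_{h+1}$. With $\overline V=\max_a\overline Q$ and $\underline V=\max_a\underline Q$, we have $\underline V_{h+1}\le V_g\le\overline V_{h+1}$. Therefore
$$\overline Q_h\le r_h^k+P_h^k\overline V_{h+1}+b_h,\qquad\underline Q_h\ge r_h^k+P_h^k\underline V_{h+1}-b_h.\tag{7}$$

**Step 3: sum of widths.** Consider the step-$h$ points of the first $n$ recorded probes, each with the value of $b_h$ at the time it was visited. Fix $u\in[1/K,H]$. Process the points with $b_h>u$ in order, putting each into the first bucket of which it is $u$-independent.

Each such point has a witness pair with $|f-f'|(z)>u$ and squared distance at most $4\beta$ on all earlier points. Every bucket that rejects the point contributes more than $u^2$ to this squared distance. So at most $4\beta/u^2+1\le5\beta/u^2$ buckets are used, and each holds at most $d$ points. Consequently
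$$\sum b_h\le\frac nK+\int_0^\infty\min\{n,5d\beta/u^2\}\,du\le1+2\sqrt{5d\beta n}.\tag{8}$$

**Step 4: the tests.** After its first action, a probe is greedy for $\overline Q$. At a greedy pair $(x,a)$ we have $\overline V(x)=\overline Q(x,a)$ and $\overline V(x)-\underline V(x)\le\omega(x,a)$. The learner was fresh during all its probes, so we may unroll (7) along each of them.

This bounds both the initial width of probe $t$ and $\bar q_t-G_t$ by twice the sum of $b_h$ along the probe, plus at most $H$ martingale differences bounded by $H$. By (8) and Azuma's inequality, each of the two quantities, summed over the first $n$ probes, is at most
$$CH\sqrt{d\beta n}+CH\sqrt{Hn\ell}\le\sqrt{Dn}$$
when $c_2$ is large. Thus the second test in (3) does not fire. Each initial width exceeds $\epsilon_j$, so $n\epsilon_j<\sqrt{Dn}$ and $n<B_j$.

Finally, if a learner that has not failed answers, then each $a\in U$ has $\overline Q_h(x,a)\le\lambda$ or $\omega_h(x,a)\le\epsilon_j$. In both cases (6) gives the stated accuracy. ∎

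**Remark 1** (Bonus-based implementation)**.** Suppose, as in [17], that $r_h^k+P_h^kV\in\mathcal F_h$ for every $V:\mathcal S\to[0,H-h]$. Suppose also that a routine returns, for any fit $\hat f$, a bonus $\hat b$ from a fixed finite class $\mathcal B$. We require $\hat b$ to lie between the pointwise widths of the $\|\cdot\|_{\mathcal Z_h}$-balls around $\hat f$ of squared radii $\beta$ and $C\beta$. The importance sampling of [1], [17] is designed to supply such bonuses.

Add $\log|\mathcal B|$ to $\iota$. Let $\overline Q_h$ be the fit to $r+\overline V_{h+1}$ plus its bonus, and let $\underline Q_h$ be the fit to $r+\underline V_{h+1}$ minus its bonus, both clipped to $[0,H-h+1]$. Step 1 applies with an extra union bound over $\mathcal B$. Each fit is then within its bonus of the true backup. This gives (6) by induction, and it gives (7) with $b_h$ replaced by twice the corresponding width at squared radius $C\beta$. Steps 3 and 4 change only in constants. Appendix B uses the confidence bounds only through Lemma 1, so Theorem 1 also holds for this implementation.

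## Appendix B. Proofs of Theorem 1 and Corollary 1

We use the following standard inequalities. If $X_t\in[0,R]$ is a finite adapted sequence with conditional means $\mu_t$, then each of
$$\sum\mu_t\le2\sum X_t+2R\log\tfrac1\eta,\qquad\sum X_t\le2\sum\mu_t+2R\log\tfrac1\eta\tag{9}$$
holds with probability at least $1-\eta$. Both follow from $\mathbb E[e^{\pm X_t/R}\mid\text{past}]\le\exp((e^{\pm1}-1)\mu_t/R)$ and Markov's inequality.

### A. Nominal Trajectories

The *nominal trajectory* of an episode is the one obtained by skipping line 2(b). Give each episode two independent random seeds. The first generates the nominal trajectory. The actual trajectory agrees with it until an auditor probes, and continues with the second seed. This coupling preserves the law of the algorithm. The type $I_k$ is independent of the past and of the nominal trajectory of episode $k$.

An incumbent's answer at level $j$ is *wrong* if, for some $a\in U_{j-1}$,
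$$\big|q_j(a)-\max\{Q_h^{*,k}(x,a),\lambda_{j-1}\}\big|>2\epsilon_j.$$

**Lemma 2.** *Let $j\ge0$, and suppose that at some step levels $1,\dots,j$ all answer and none is wrong. Then $U_j$ contains every optimal action, and*
$$V_h^{*,k}(x)-8\epsilon_j\le\lambda_j\le Q_h^{*,k}(x,a)\qquad(a\in U_j).$$

*Proof.* The case $j=0$ is immediate. Assume the claim for $j-1$. The floor is then inactive on $U_{j-1}$, so $|q_j-Q^*|\le2\epsilon_j$ there, and $|v_j-V^*|\le2\epsilon_j$. An optimal action has $q_j\ge v_j-4\epsilon_j$ and survives. A surviving action has $Q^*\ge v_j-6\epsilon_j$ and $Q^*\ge\lambda_{j-1}$, so $Q^*\ge\lambda_j$. Lastly, $\lambda_j\ge v_j-6\epsilon_j\ge V^*-8\epsilon_j$. ∎

We count episodes of all types according to their nominal trajectories:

- $n_j$ counts those with a level-$j$ answer;
- $E_j$ counts those with a wrong level-$j$ answer;
- $\widehat N_j$ counts those with a level-$j$ answer and no wrong answer at any level $i<j$;
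- $\widehat E_j$ counts those in which $j$ is the smallest level with a wrong answer.

By definition,
$$\widehat E_j\le\min\{E_j,\widehat N_j\},\qquad n_j\le\widehat N_j+\sum_{i<j}\widehat E_i.\tag{10}$$
Put $\psi_j(t)=\epsilon_j\min\{t,\sqrt{B_jS_jt}\}$. This function is nondecreasing and $\epsilon_j$-Lipschitz. It satisfies $\psi_j(2t)\le2\psi_j(t)$ and $\psi_j(N_j)\le\sqrt2\,\Psi$.

### B. Windows and Wrong Answers

Let $W_j$ be the number of completed windows of level $j$.

**Lemma 3.** *For every $j$,*
$$\epsilon_jB_jW_j\le2\psi_j(n_j)+2\sqrt{DK},\qquad\epsilon_jE_j\le C\ell^2\psi_j(n_j).$$

*Proof.* Fix a partition of $[K]$ with $S_j$ cuts as in Definition 2.

**Step 1: flags.** While an incumbent is fresh, its auditors are fresh too. By Lemma 1 neither learner fails, and their answers differ by at most $\epsilon_j$. So the lifetime of an incumbent with a flagged window contains a cut. Lifetimes are disjoint, and each contains at most one flagged window. Hence at most $S_j$ windows are flagged.

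**Step 2: windows.** There are at most $n_j$ ticks. Summing (4) over the completed windows gives
$$n_j\ge B_j\max\Big\{W_j,\ \frac{W_j^2}{2(1+S_j)}\Big\}.$$
If $S_j=0$, this yields $\epsilon_jB_jW_j\le2\sqrt{DK}$. In that case all level-$j$ learners are always fresh, so $E_j=0$ and the lemma holds. From now on let $S_j\ge1$. The display then yields
$$\epsilon_jB_jW_j\le2\psi_j(n_j).\tag{11}$$

**Step 3: exposed ticks.** Let $W=W_j+1$. The windows and the cuts divide $[K]$ into at most $W+S_j$ pieces. Call a tick *bad* if its nominal trajectory has a wrong level-$j$ answer. Call a bad tick *exposed* if its piece contains at least $B_j$ bad ticks from that tick onward. Let $\mathcal G_w\subseteq[m_w]$ index the exposed ticks of window $w$. The number $E_j'$ of bad ticks satisfies
$$E_j'\le B_j(W+S_j)+\sum_w|\mathcal G_w|.\tag{12}$$

Suppose $u_w\in\mathcal G_w$. The auditor then stays fresh through $B_j$ bad ticks, and by Lemma 1 it probes in fewer than $B_j$ of them. In one of them it does not probe, so the actual trajectory is the nominal one and the auditor answers the query that the incumbent got wrong. The two answers differ by more than $\epsilon_j$. Thus window $w$ is flagged.

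**Step 4: independence.** Write $u_w=\lceil m_w\upsilon_w\rceil$ with independent uniform variables $\upsilon_w\in(0,1]$. Condition on all types, all seeds, and the corresponding uniform variables of the other levels.

The auditor of window $w$ acts only in episodes of type $j$. In these episodes no other learner records data and no other level ticks. Its only effect on the rest of the algorithm is the flag, which is read after the window's last tick. By induction over episodes, the incumbents and nominal trajectories through that tick are therefore determined by $\upsilon_1,\dots,\upsilon_{w-1}$. So are $m_w$ and $\mathcal G_w$.

It follows that $Z_w=m_w\mathbf 1\{u_w\in\mathcal G_w\}$ has conditional mean $|\mathcal G_w|$ and is at most $B_jw$. Set $Z_w=0$ for windows that never open. Applying (9), with a union bound over the possible values of $W$, gives
$$\sum_w|\mathcal G_w|\le2\sum_wZ_w+CB_jW\ell.$$
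By Step 3, $\sum_wZ_w$ is at most the total length of the flagged windows. By (4), the $i$-th flagged window has length at most $2B_jW/i$. Hence $\sum_wZ_w\le CB_jW\ell$. Since $S_j\ge1$, (12) now gives $E_j'\le C\ell B_j(W_j+S_j)$.

**Step 5: all episodes.** Reveal each nominal trajectory before its type. An episode counted by $E_j$ is a bad tick with conditional probability $1/(J+1)$. By (9),
$$E_j\le2(J+1)(E_j'+C\ell)\le C\ell^2B_j(W_j+S_j).$$
Also $E_j\le n_j$, so $E_j\le C\ell^2(B_jW_j+\min\{n_j,B_jS_j\})$. The claim follows from (11) and from $\epsilon_j\min\{n_j,B_jS_j\}\le\psi_j(n_j)$. ∎

### C. From Queries to Near Ties

Let $\Phi=\max_j\epsilon_j\widehat E_j$.

**Lemma 4.** *Both $\Phi$ and $\max_j\psi_j(n_j)$ are at most $C\ell^2(\Psi+H\ell)$.*

*Proof.* Take an episode counted by $\widehat N_j$, and let $h$ be the first step at which level $j$ is queried. At each earlier step, the cascade stopped below level $j$ with a single action, which is optimal by Lemma 2. At step $h$ we have $|U_{j-1}|\ge2$, so Lemma 2 gives $\gamma_h^k(x_h)\le8\epsilon_{j-1}=16\epsilon_j$.

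Thus the nominal trajectory plays optimal actions until it first reaches a state with $\gamma\le16\epsilon_j$. Given the past, this has probability at most $\mathbb P^{*,k}(\min_h\gamma_h^k(x_h)\le16\epsilon_j)$. By (9), $\widehat N_j\le2N_j+C\ell$, and therefore
$$\psi_j(\widehat N_j)\le C(\Psi+H\ell).\tag{13}$$

Since $\sum_{i<j}\epsilon_j/\epsilon_i\le1$, (10) gives
$$\epsilon_jn_j\le\epsilon_j\widehat N_j+\Phi.\tag{14}$$
At a level $j$ attaining $\Phi$, we have $\Phi\le\epsilon_j\widehat N_j$, and hence $n_j\le2\widehat N_j$. Lemma 3 then gives $\Phi\le\epsilon_jE_j\le C\ell^2\psi_j(2\widehat N_j)$, which (13) bounds as claimed. For an arbitrary level $j$, (14) and the Lipschitz property give $\psi_j(n_j)\le\psi_j(\widehat N_j)+\Phi$. ∎

### D. Proof of Theorem 1

Let $X_k\in[0,H^2]$ be the sum of $\mathrm{gap}_h^k$ along the actual trajectory. Its conditional mean is the regret of episode $k$. By (9),
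$$\text{D-Regret}(K)\le2\sum_kX_k+CH^2\ell.$$
Gaps are nonnegative, so $X_k\le X_k^0+Y_k+Y_k'$. Here $X_k^0$ sums the gaps at nominal steps outside a probe, $Y_k$ sums those in the incumbent's probe on the nominal trajectory, and $Y_k'$ sums those in the auditor's probe. An absent probe contributes zero.

**Steps outside probes.** If the nominal trajectory has no wrong answer, Lemma 2 bounds each such gap by $8\epsilon_J$. If its smallest wrong level is $i$, each such action is optimal or lies in $U_{i-1}$, so its gap is at most $16\epsilon_i$. Since $K\epsilon_J\le H$,
$$\sum_kX_k^0\le8H^2+16HJ\Phi.\tag{15}$$

**Reduction to recorded probes.** Let $R=\sum_k(\mathbf 1\{I_k=0\}Y_k+Y_k')$ be the total gap of all recorded probes. Revealing $Y_k$ before $I_k$ and applying (9) gives
$$\sum_k(Y_k+Y_k')\le2(J+1)(R+CH^2\ell).\tag{16}$$
Consider a probe that starts at $(h,x)$ and collects reward $G$. Its total gap differs from $V_h^{*,k}(x)-G$ by a sum of the martingale differences $r+V^*(x')-Q^*(z)$, each bounded by $H$. By Azuma's inequality,
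$$R\le\sum_{\text{recorded probes}}\big(V_h^{*,k}(x)-G\big)+CH\sqrt{HK\ell}.$$

**Cost of recorded probes.** A level-$j$ probe has $\bar q>\lambda_{j-1}$, so
$$V^*-G\le(V^*-\lambda_{j-1})+(\bar q-G).$$
By Lemma 2, the first term is at most $16\epsilon_j$ unless the episode's smallest wrong level is some $i<j$. In that case it is at most $16\epsilon_i$, because $\lambda_{j-1}\ge\lambda_{i-1}$. An episode has at most one recorded probe, so these exceptional terms total at most $16J\Phi$.

Now take a level-$j$ learner with $n\ge1$ recorded probes. It passed (3) before its last probe, whether or not it was fresh. Hence $\sum_t(\bar q_t-G_t)\le\sqrt{Dn}+H$. Also $n\le\min\{B_j,K\}$. By (1), its remaining contribution is at most
$$16\epsilon_jn+\sqrt{Dn}+H\le C\sqrt{Dn}\le C\min\{\epsilon_jB_j,\sqrt{DK}\}.$$
Level $j$ has at most $2W_j+2$ learners. Lemmas 3 and 4 therefore give
$$R\le16J\Phi+C\sum_j\big(\epsilon_jB_jW_j+\sqrt{DK}\big)\le C\ell^3(\Psi+H\ell)+C\ell\sqrt{DK}.$$
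Combining this with (15), (16), Lemma 4 and $H^2\le\sqrt D$ proves the theorem. ∎

### E. Proof of Corollary 1

Put $\Gamma=c_3H\sqrt d\,D\Delta$ and $K'=16\kappa K$. Then $DS_j\le\Gamma/\epsilon_j$ and $N_j\le K'\epsilon_j^\alpha$. Hence
$$\Psi\le\sup_{\epsilon>0}\min\Big\{K'\epsilon^{1+\alpha},\ \sqrt{K'\Gamma\epsilon^{\alpha-1}}\Big\}=(K')^{\frac2{3+\alpha}}\Gamma^{\frac{1+\alpha}{3+\alpha}}.$$
The equality holds because the first entry increases in $\epsilon$, the second does not increase, and they meet at $\epsilon^{3+\alpha}=\Gamma/K'$.

For $\alpha>1$, we have $\min\{1,\kappa\epsilon^\alpha\}\le\kappa^{1/\alpha}\epsilon$. Since $N(\epsilon)\le K$, margin $(\alpha,\kappa)$ implies margin $(1,\kappa^{1/\alpha})$. ∎

## Appendix C. Proofs of the Lower Bounds

### A. Proof of Theorem 2

**The MDPs.** The states are $x_1,y,y'$ and the actions are $0,\dots,A$. At step 1, every action leads to $y$ with probability $p$ and to $y'$ otherwise. Everywhere except at $y$ in step 2, action $0$ pays $1$ and the other actions pay $0$.

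At $y$ in step 2, rewards are Bernoulli. In the *base* MDP, action $0$ has mean $1/2$ and the others have mean $1/2-\epsilon$. In *variant* $a\in[A]$, the mean of action $a$ is raised to $1/2+\epsilon$.

In all these MDPs, $\gamma=\epsilon$ at $y$ in step 2, and $\gamma=1$ elsewhere. This gives the stated values of $N$. Let $\mathcal F_2$ consist of the $A+1$ mean reward functions of step 2, and let $\mathcal F_1$ consist of their backups. This class is complete, and its eluder dimension is at most the number $3(A+1)$ of state-action pairs.

**The sequence.** Put
$$m=\lfloor K/s\rfloor,\qquad M=\big\lceil\epsilon\sqrt{pm/A}\big\rceil\le m,\qquad b=\lfloor m/M\rfloor.$$
Take $s$ blocks of $m$ episodes, each containing $M$ disjoint runs of $b$ episodes. Independently in each block, with probability $1/2$ use the base MDP throughout. Otherwise draw $(i,a)$ uniformly from $[M]\times[A]$ and use variant $a$ during run $i$. All other episodes use the base MDP. There are at most $2s$ changes, and all distances are at most $2\epsilon$.

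**One block.** Condition on everything before the block. Let $\mathbb E_0$ refer to the all-base block and $\mathbb E_{i,a}$ to the alternatives. Let $\Theta_{i,a}\in[0,b]$ be the sum, over episodes of run $i$, of the conditional probability of playing $a$ at $y$, given the past and given that $y$ is reached. Put $T=p\sum_{i,a}\mathbb E_0\Theta_{i,a}$.

The expected regret in the block is at least $\epsilon T$ under $\mathbb E_0$, and at least $\epsilon p(b-\mathbb E_{i,a}\Theta_{i,a})$ under $\mathbb E_{i,a}$.

The Bernoulli divergence satisfies $\mathrm{kl}(\frac12-\epsilon,\frac12+\epsilon)\le16\epsilon^2$. By the chain rule, the divergence between the two laws of the history through run $i$ is at most $16\epsilon^2p\,\mathbb E_0\Theta_{i,a}$. Pinsker's and Jensen's inequalities give
$$\frac1{MA}\sum_{i,a}\mathbb E_{i,a}\Theta_{i,a}\le\frac{T}{pMA}+b\sqrt{\frac{8\epsilon^2T}{MA}}.$$

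If $T\le\min\{pMAb/4,\ MA/(128\epsilon^2)\}$, the right side is at most $b/2$, and the average regret over the alternatives is at least $\epsilon pb/2$. Otherwise the regret under $\mathbb E_0$ is at least $\min\{\epsilon pb/4,\ MA/(128\epsilon)\}$. Moreover,
$$\frac{MA}{\epsilon}\ge\sqrt{Apm},\qquad\epsilon pb\ge\frac{\epsilon pm}{2(1+\epsilon\sqrt{pm/A})}\ge\frac14\min\{\epsilon pm,\sqrt{Apm}\}.$$
So each block contributes at least $c\min\{\epsilon pm,\sqrt{Apm}\}$ in expectation. Summing over blocks and using $sm\ge K/2$ proves the bound on average over the family, and hence for some member. ∎

### B. Proof of Corollary 2

For the upper bound, apply Corollary 1 to the tabular class with $\delta=1/K$. The $\sqrt K$ term is dominated because $\bar\Delta\ge1$.

For the lower bound, apply Theorem 2 with $A=1$, $p=\epsilon^\alpha$ and $s=\lfloor\bar\Delta/(4\epsilon)\rfloor$. The resulting MDPs have margin $(\alpha,1)$ and $\Delta\le4s\epsilon\le\bar\Delta$.

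If $\alpha\le1$, take $\epsilon=\frac14(\bar\Delta/K)^{1/(3+\alpha)}$. Then $1\le s\le K$ and $s\ge K\epsilon^{2+\alpha}$. The lower bound is therefore at least $cK\epsilon^{1+\alpha}$, which is the stated rate.

If $\alpha>1$, take $\epsilon=1/4$. Then $s=\lfloor\bar\Delta\rfloor$, and the lower bound is at least $c\,4^{-\alpha}\sqrt{K\bar\Delta}$. ∎
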